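# Learning a Ranking from One Name per Round in Random Utility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to rank $k$ items by their unknown utilities when an evaluator reveals one item of a noisy ranking per round. Alovisetti, Mussi and Metelli showed that, if this item is the winner, the worst-case cost is inversely proportional to the smallest winning probability, which can be exponentially small in $k$. We show that this obstacle disappears when the learner asks for the item in a uniformly random position. For unknown log-concave noise of variance at most $V$, an $\varepsilon$-accurate ranking takes $\Theta(kV\varepsilon^{-2}\log(k/\delta))$ rounds, and no adaptive choice of positions is better in the worst case. We then determine which property of the noise is responsible. For each unimodal law with Lipschitz log-density, the non-adaptive cost is multiplied by a truncated inverse Cheeger constant. The dependence on $k$ is $k^{1+1/(d+1)}$ for Student noise with $d$ degrees of freedom and $k^{4/3}$ for the worst unimodal noise. Under a variance bound alone it is $k^3$ at high accuracy, even for adaptive learners.

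## 1 Introduction

In a Random Utility Model (RUM), an evaluator adds independent noise to the utilities of $k$ items and sorts the results. Alovisetti, Mussi and Metelli (2026) asked how many such evaluations are needed to order all pairs whose utilities differ by at least $\varepsilon$. For log-concave noise of variance at most $V$, they obtained two worst-case rates, up to logarithms. Full rankings require $V/\varepsilon^2$ rounds. Winners require $V/(P_{\min}\varepsilon^2)$ rounds, where $P_{\min}\le 1/k$ is the smallest winning probability. The second rate can be very large: for Gumbel noise and utilities spaced $\sqrt V$ apart, $P_{\min}=e^{-\Theta(k)}$.

Winner-only feedback imposes two restrictions at once. The learner hears one name per round, and that name always comes from the same position. We keep the first restriction and drop the second.

> If the evaluator gives only one name per round, but the learner may ask "which item is in position $r$?", how many rounds are needed to recover the ranking?

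The evaluator draws fresh noise in every round, so the learner never sees two items of the same ranking. Rank-breaking is therefore unavailable. Two items must be compared through their separate position distributions, which are blurred by the noise of all the other items. Our main task is to measure this blur. Our contributions are:

- **No dependence on winning probabilities.** For log-concave noise, uniformly random positions give an $\varepsilon$-accurate ranking in $O(kV\varepsilon^{-2}\log(k/\delta))$ rounds, whatever the utilities (Theorem 2).
- **Optimality per name.** This many names are necessary even if the learner adaptively requests any set of positions in each round (Theorem 3). In the minimax sense, $k$ names from $k$ different rankings are worth as much as one full ranking.
- **A rate for each unimodal law.** We identify a quantity $\kappa_\nu(k)$ that gives the cost of non-adaptive position feedback for each smooth unimodal noise law $\nu$ (Theorems 2 and 4). The cost is linear in $k$ exactly when $\nu$ has a positive Cheeger constant.
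- **The rate without shape assumptions.** Under a variance bound alone, the non-adaptive cost is $k^2V\varepsilon^{-2}\min\{k,V\varepsilon^{-2}\}$ up to logarithms. In the cubic regime, adaptivity does not help (Theorems 5 and 6).

Appendix A compares these results with earlier work.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and assume $k\ge2$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. A noise law $\nu$ has density $f$ and distribution function $F$, and $\bar F=1-F$.

**Shape conditions.** The law $\nu$ is *unimodal* if $f$ is non-decreasing to the left of some point and non-increasing to its right. Every log-concave law is unimodal. We call $\nu$ *$\Lambda$-smooth* if $f>0$ and $\log f$ is $\Lambda$-Lipschitz. Logistic, Laplace and Student laws are smooth. Smoothness is used only in lower bounds.

**Cheeger constant.** On the line, the Cheeger constant of $\nu$ equals $\operatorname{ess\,inf} f/\min\{F,\bar F\}$, taken over $\{0<F<1\}$ (Bobkov and Houdré, 1997).

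## 3 Problem Formulation

Let $\mathcal N_V$ be the set of centered, absolutely continuous laws of variance at most $V$. We do not require log-concavity. An instance consists of $\nu\in\mathcal N_V$ and a utility vector $u\in\mathbb R^k$.

### 3.1 Feedback-generation Process

Let $U_i=u_i+N_i$, where $N_1,\dots,N_k$ are independent with law $\nu$. The *position* of item $i$ is
$$R_i=1+\#\{\ell:U_\ell>U_i\}.$$
In round $t$ the learner selects $r_t\in[k]$. The evaluator draws an independent copy of $U$ and returns the item $I_t$ in position $r_t$.

A learner is *passive* if the $r_t$ are drawn independently from a fixed law $\pi$ on $[k]$. An *adaptive* learner may choose $r_t$ using past answers. Both may randomize and may stop at a data-dependent, almost surely finite time $T$. Winner-only feedback is the passive case $\pi(1)=1$.

### 3.2 The PAC Objective

We use the criterion of Alovisetti et al. (2026).

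**Definition 1.** A ranking is *$\varepsilon$-accurate* if it places $i$ before $j$ whenever $u_i-u_j\ge\varepsilon$. A learner is *$(\varepsilon,\delta)$-PAC for $\nu$* if, for every $u\in\mathbb R^k$, its output is $\varepsilon$-accurate with probability at least $1-\delta$. Its *sample complexity* is $\sup_u\mathbb E_u[T]$.

Our upper bounds hold without knowledge of $\nu$. Our lower bounds hold even when $\nu$ is known.

## 4 Unimodal Noise

### 4.1 The Cumulative Position Probabilities

The quantities that we estimate are
$$G_i(r)=\mathbb P[R_i\le r],\qquad D_{ij}=\max_{r\in[k]}\bigl(G_i(r)-G_j(r)\bigr).$$
If $u_i\ge u_j$, then $G_i\ge G_j$ pointwise (Lemma 8). It remains to show that a utility gap makes $D_{ij}$ large, wherever the other utilities lie.

### 4.2 The Position Resolution Factor

Call $\eta\in(0,1]$ a *resolution factor* at accuracy $\varepsilon$ if $D_{ij}\ge\eta$ whenever $u_i-u_j\ge\varepsilon$.

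Suppose an item has sampled utility $y$. Raising $y$ moves it past competitors at rate $\sum_\ell f(y-u_\ell)$. The number of competitors above it has variance $\sum_\ell (F\bar F)(y-u_\ell)$. A competitor is harmful if it adds much to the second sum and little to the first. This suggests the following definition.

**Definition 2.** For $\nu\in\mathcal N_V$, let $\kappa_\nu(k)$ be the smallest $\kappa\ge1$ such that
$$F(x)\bar F(x)\le\kappa\left(\sqrt V f(x)+\frac1k\right)\quad\text{for almost every }x.\tag{1}$$

The sequence $\kappa_\nu(k)$ is bounded in $k$ exactly when $\nu$ has a positive Cheeger constant. By Lemma 7, it is at most $\sqrt3$ for log-concave laws and at most $(12k)^{1/3}$ for unimodal laws.

**Theorem 1 (Resolution factor).** *Let $\nu\in\mathcal N_V$ be unimodal. For every $u\in\mathbb R^k$ and all $i,j$ with $u_i>u_j$,*
$$D_{ij}\ge\frac{\min\{1,(u_i-u_j)/\sqrt V\}}{5000\sqrt{\kappa_\nu(k)}}.$$

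The proof is in Appendix C.2. We have not optimized the constant. For log-concave noise, the bound depends neither on $k$ nor on the other utilities.

### 4.3 The RPR Algorithm

The Random-Position Ranker (RPR) takes a resolution factor $\eta$ and a confidence level $\delta$. It draws each $r_t$ uniformly from $[k]$.

**Stopping rule.** Stop after $T=\lceil48k\eta^{-2}\log(2k^2/\delta)\rceil$ rounds, and set
$$\hat G_i(r)=\frac kT\sum_{t=1}^T\mathbf 1\{I_t=i,\ r_t\le r\}.$$

**Output recommendation.** Start with $A=[k]$. Choose an item $i\in A$ minimizing
$$\max_{j\in A}\ \max_{r\in[k]}\bigl(\hat G_j(r)-\hat G_i(r)\bigr).\tag{2}$$
Place it next in the output, remove it from $A$, and repeat until $A$ is empty.

Assumptions on the noise affect only the number of rounds. Neither the queries nor the output rule depend on them.

**Theorem 2 (Sample complexity upper bound).** *Let $\varepsilon\le\sqrt V$ and $\bar\kappa\ge1$. With $\eta=\varepsilon/(5000\sqrt{\bar\kappa V})$, RPR is $(\varepsilon,\delta)$-PAC for every unimodal $\nu\in\mathcal N_V$ with $\kappa_\nu(k)\le\bar\kappa$, and*
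$$T=O\!\left(\frac{k\,\bar\kappa\,V}{\varepsilon^2}\log\frac k\delta\right).$$
*In particular, $O(kV\varepsilon^{-2}\log(k/\delta))$ rounds suffice for all log-concave laws in $\mathcal N_V$, and $O(k^{4/3}V\varepsilon^{-2}\log(k/\delta))$ rounds suffice for all unimodal laws in $\mathcal N_V$.*

Since $P_{\min}\le1/k$, the log-concave guarantee attains on every instance the best value that the winner-only bound of Alovisetti et al. can take.

### 4.4 Information-theoretic Lower Bounds

The first lower bound covers a more general protocol. In each round, the learner adaptively selects a non-empty set $S_t\subseteq[k]$ and sees which item occupies each position in $S_t$. This includes full-ranking, top-$m$ and best–worst feedback.

**Theorem 3 (Lower bound per name).** *Let $\nu$ be $\Lambda$-smooth, $\varepsilon\le1/\Lambda$ and $\delta\le1/4$. Every learner in this protocol that is $(\varepsilon,\delta)$-PAC for $\nu$ satisfies*
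$$\sup_u\mathbb E_u\Bigl[\sum_{t\le T}|S_t|\Bigr]\ge\frac{k}{352\,\Lambda^2\varepsilon^2}\log\frac k\delta.$$

The logistic law of variance $V$ is log-concave and has $\Lambda=\pi/\sqrt{3V}$. Hence, for $\varepsilon\le\sqrt V/2$ and $\delta\le1/4$, RPR is minimax optimal for log-concave noise up to a universal constant. Taking $S_t=[k]$ also strengthens the full-ranking lower bound of Alovisetti et al. (2026, Theorem 2) from $\log(1/\delta)$ to $\log(k/\delta)$.

The second lower bound shows that the factor $\kappa_\nu(k)$ is necessary for each individual law.

**Theorem 4 (Lower bound for each unimodal law).** *Let $\nu\in\mathcal N_V$ be unimodal and $\Lambda$-smooth, and let $\varepsilon\le1/\Lambda$ and $\delta\le1/4$. Every passive learner that is $(\varepsilon,\delta)$-PAC for $\nu$ satisfies*
$$\sup_u\mathbb E_u[T]\ge c\,\frac{k\,\kappa_\nu(k)}{\Lambda^2\varepsilon^2}\log\frac1\delta.$$

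For $\delta\le1/k$, Theorems 2 and 4 match up to a factor $O(\Lambda^2V)$, which does not depend on $k$, $\varepsilon$ or $\delta$. Appendix B derives the following rates.

| Noise | Order in $k$ of the optimal passive coefficient of $V\varepsilon^{-2}\log(1/\delta)$ |
|---|---|
| Smooth and unimodal, with positive Cheeger constant | $k$ |
| Density $\propto\exp(-(1+x^2)^{\alpha/2})$, $0<\alpha<1$ | $k(\log k)^{1/\alpha-1}$ |
| Student with $d>2$ degrees of freedom | $k^{1+1/(d+1)}$ |
| Worst unimodal law in $\mathcal N_V$ | $k^{4/3}$ |

## 5 Arbitrary Noise

### 5.1 Sample Complexity Upper Bound

Full rankings need no assumption on the shape of the noise. Inequality (6) below shows that, for every $\nu\in\mathcal N_V$, a utility gap of at least $\varepsilon\le\sqrt V$ gives a pairwise advantage of at least $\varepsilon/(9\sqrt V)$. By Hoeffding's inequality, $O(V\varepsilon^{-2}\log(k/\delta))$ full rankings then suffice. Single names also remain sufficient, but at a higher cost.

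**Theorem 5 (Upper bound for arbitrary noise).** *Let $\tau=\varepsilon/\sqrt V\le1$ and $\eta=\frac{\tau}{2000}\max\{1/k,\tau/\sqrt k\}$. Then RPR is $(\varepsilon,\delta)$-PAC for every $\nu\in\mathcal N_V$, and*
$$T=O\!\left(\frac{k^2V}{\varepsilon^2}\min\Bigl\{k,\frac V{\varepsilon^2}\Bigr\}\log\frac k\delta\right).$$

### 5.2 Information-theoretic Lower Bound

**Theorem 6 (Lower bound for arbitrary noise).** *Let $\delta\le1/4$, $\tau=\varepsilon/\sqrt V$ and $L=\log k$.*

*(a) If $\tau\le1/(20\sqrt kL)$, there is $\nu\in\mathcal N_V$ for which every adaptive $(\varepsilon,\delta)$-PAC learner satisfies*
$$\sup_u\mathbb E_u[T]\ge c\,\frac{k^3V}{\varepsilon^2}\log\frac1\delta.$$

*(b) If $1/(20\sqrt kL)<\tau\le1/(200L^2)$, there is $\nu\in\mathcal N_V$ for which every passive $(\varepsilon,\delta)$-PAC learner satisfies*
$$\sup_u\mathbb E_u[T]\ge c\,\frac{k^2V^2}{\varepsilon^4L^6}\log\frac1\delta.$$

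The hard noise is supported on narrow, evenly spaced intervals. The utilities are arranged so that raising one item by $\varepsilon$ moves it past no competitor except its partner. All other items then blur its position without helping to separate the pair. In the regime of part (a), hearing names one at a time costs a factor of about $k^2$ more names than hearing full rankings. For log-concave noise this factor is constant.

## 6 Open Challenges

Theorems 4 and 6(b) concern passive learners. Their hard pair lies mostly in a short range of positions, on which an adaptive learner could concentrate. We do not know the adaptive minimax rate for unimodal noise; our results place it between $k$ and $k^{4/3}$. Outside the log-concave case, logarithmic gaps remain, and Theorem 6 does not cover $\tau>1/(200\log^2k)$. Finally, we count the names communicated rather than the evaluator's effort. Finding the item in a middle position may be harder than finding the winner, so it would be useful to allow answers that are only near the requested position.

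## Appendix A. Related Works

The closest work is Alovisetti et al. (2026). We take from it the model, the accuracy criterion and the use of a resolution factor. Its winner-only analysis rests on the log-concave inequality $f\ge F\bar F/\sqrt{3V}$, which led us to (1). Inequality (1) is a form of the weak Cheeger inequalities studied by Bobkov (2007) and Cattiaux et al. (2010). Our contribution is its role in the cost of position feedback.

**Position feedback.** Kleinberg et al. (2017) study oracles that return the item in a fixed or random position of a selected subset. There, the underlying order is deterministic and the position is hidden from the learner. Jagabathula and Shah (2009) and Farias et al. (2010) reconstruct sparse distributions over permutations from item–position marginals. The order $G_i\ge G_j$ is the position dominance used by Caragiannis et al. (2016), who also show that plurality can need far more samples than pairwise rules in the Mallows model. To our knowledge, the separation $D_{ij}$ in a RUM has not previously been bounded uniformly in the number of items and their utilities.

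**Subset selection.** With adaptively chosen pairs, $O(k\log k/\varepsilon^2)$ comparisons suffice under stochastic transitivity conditions (Falahatgar et al., 2018). Saha and Gopalan (2019) use adaptive subsets in the Plackett–Luce model. For learning that model non-adaptively from winners of subsets, Chierichetti et al. (2026) prove a lower bound quadratic in $k$. RPR needs only $O(k\log k)$ one-name answers at fixed accuracy under log-concave noise, without adaptivity or subset selection.

## Appendix B. Distribution Table

The problem and $\kappa_\nu(k)$ are unchanged when the noise, the utilities, $\varepsilon$ and $\sqrt V$ are rescaled together. Unless stated otherwise, all proofs take $V=1$.

**Lemma 7.** *If $\nu\in\mathcal N_1$ is unimodal, then $f\ge\min\{F,\bar F\}^{3/2}/\sqrt{12}$ almost everywhere, and $\kappa_\nu(k)\le(12k)^{1/3}$. If $\nu$ is log-concave, then $\kappa_\nu(k)\le\sqrt3$.*

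*Proof.* Let $x$ lie to the right of a mode, with $p=\bar F(x)>0$. Conditionally on $N>x$, the density of $N$ is at most $f(x)/p$. A density bounded by $M$ has variance at least $1/(12M^2)$. Hence
$$1\ge p\operatorname{Var}(N\mid N>x)\ge\frac{p^3}{12f(x)^2}.$$
The left side of the mode is symmetric.

Now let $p=\min\{F(x),\bar F(x)\}$ and $\kappa=(12k)^{1/3}$. Either $p\le\kappa/k$, or $f(x)\ge p\sqrt{p/12}\ge p/\kappa$. Both cases give (1). The last claim follows from $f\ge F\bar F/\sqrt{3V}$ (Alovisetti et al., 2026, Lemma 12). ∎

For a fixed law, $\kappa_\nu(k)$ has the order of $1+\sup_x\min\{F\bar F/f,\ kF\bar F\}$.

- For Student noise, the two terms have orders $|x|$ and $k|x|^{-d}$ in the tails. They balance at $|x|=k^{1/(d+1)}$.
- For the second law in the table, the first term has order $|x|^{1-\alpha}$. The second is below one for $|x|\ge(2\log k)^{1/\alpha}$ and exceeds the first at $|x|=(\frac12\log k)^{1/\alpha}$, when $k$ is large. This gives $(\log k)^{1/\alpha-1}$.
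- For the worst case, put $\lambda=k^{1/3}$ and
$$f(x)=(1-\lambda^{-2})\frac{e^{-|x|}}2+\lambda^{-2}\frac{e^{-|x|/\lambda}}{2\lambda}.$$
This law is unimodal, $1$-smooth and in $\mathcal N_4$. We have $(F\bar F)(\lambda)\ge c\lambda^{-2}$ and $f(\lambda)\le C\lambda^{-3}$. Thus $\kappa_\nu(k)\ge ck^{1/3}$, while $\Lambda^2V=4$.

## Appendix C. Technical Results and Proofs for Section 4

### C.1 Consistency of the Cumulative Position Probabilities

Fix distinct items with $t=u_i-u_j\ge0$. Let $Y_1>\dots>Y_{k-1}$ be the sorted values of $(U_\ell)_{\ell\ne j}$, and define
$$\psi(y)=F(y-u_j)-F(y-u_i)\ge0.$$

**Lemma 8.** *For every noise law and every $r<k$, we have $G_i(r)-G_j(r)\ge\mathbb E[\psi(Y_r)]\ge0$.*

*Proof.* By independence, $G_j(r)=\mathbb E[\bar F(Y_r-u_j)]$. Likewise $G_i(r)=\mathbb E[\bar F(Y'_r-u_i)]$, where $Y'_r$ is the $r$-th largest of $(U_\ell)_{\ell\ne i}$. The second collection contains $U_j$ in place of $U_i$, so $Y'_r$ is stochastically smaller than $Y_r$. Hence $G_i(r)\ge\mathbb E[\bar F(Y_r-u_i)]$. ∎

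### C.2 Uniform Lower Bound on the Resolution Factor

Define
$$s(y)=\sum_{\ell\ne j}f(y-u_\ell),\qquad v(y)=\sum_{\ell\ne j}(F\bar F)(y-u_\ell).$$
The next lemma holds for every noise law. It converts an interval of sampled utilities into an interval of positions.

**Lemma 9.** *Let $J$ be a compact interval, $n=\int_Js$ and $v_0=\min_Jv$. Then*
$$D_{ij}\ge\frac34\cdot\frac{\int_J\psi s}{n+2+4\sqrt{v_0+n}}.$$

*Proof.* Let $m(y)=\sum_{\ell\ne j}\bar F(y-u_\ell)$. Since $|m'|\le s$ and $|v'|\le s$, each of $m$ and $v$ varies by at most $n$ on $J$.

For $\ell\ne j$, define $\rho_\ell$ by $Y_{\rho_\ell}=U_\ell$. Given $U_\ell=y\in J$, the index $\rho_\ell$ is one plus a sum of independent indicators. Its mean lies in $[m(y),m(y)+1]$ and its variance is at most $v_0+n$. By Chebyshev's inequality, it lies with probability at least $3/4$ in
$$\mathcal I=[k-1]\cap\Bigl[\min_Jm-2\sqrt{v_0+n},\ \max_Jm+1+2\sqrt{v_0+n}\Bigr].$$
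This set has at most $n+2+4\sqrt{v_0+n}$ elements. By Lemma 8,
$$|\mathcal I|\,D_{ij}\ge\sum_{r\in\mathcal I}\mathbb E[\psi(Y_r)]=\sum_{\ell\ne j}\mathbb E\bigl[\psi(U_\ell)\mathbf 1\{\rho_\ell\in\mathcal I\}\bigr]\ge\frac34\int_J\psi s.\qquad∎$$

**Proof of Theorem 1.** Write $\tau=\min\{1,t\}$ and $\kappa=\kappa_\nu(k)$, and let $z_p$ be the $p$-quantile of $\nu$. We apply Lemma 9 to
$$J=[u_j+z_{1/4},\ u_i+z_{3/4}].$$
This interval has three properties.

1. We have $n\ge\mathbb P[U_i\in J]\ge1/2$.
2. We have $\psi\ge\tau/80$ on $J$. Indeed, $\psi(y)$ is the $\nu$-mass of an interval of length $t$ that meets $[z_{1/4},z_{3/4}]$. If this interval leaves $[z_{1/8},z_{7/8}]$, its mass is at least $1/8$. Otherwise Lemma 7 gives $f\ge1/80$ on it.
3. We have $\int_J\psi\ge t/2$. Indeed, this integral is the expected length of $J\cap[U_j,U_j+t]$, and $[U_j,U_j+t]\subseteq J$ with probability $1/2$.

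Put $H=\int_J\psi s$. Properties 1 and 2 give $\tau n\le80H$ and $\tau\le160H$. Summing (1) over the competitors gives $v\le\kappa(s+1)$, so $s\ge v_0/\kappa-1$ almost everywhere on $J$. Property 3 then gives $\tau(v_0/\kappa-1)\le2H$. Adding the three inequalities,
$$\tau\,(n+v_0/\kappa)\le242H.$$
Since $n\ge1/2$, we have $\sqrt{v_0}\le\sqrt\kappa\,(n+v_0/\kappa)$, and therefore
$$n+2+4\sqrt{v_0+n}\le11n+4\sqrt{v_0}\le15\sqrt\kappa\,(n+v_0/\kappa).$$
Lemma 9 yields $D_{ij}\ge\tau/(4840\sqrt\kappa)$. ∎

### C.3 The PAC Property

**Lemma 10.** *If $\eta$ is a resolution factor at accuracy $\varepsilon$, then RPR is $(\varepsilon,\delta)$-PAC.*

*Proof.* The variable $k\mathbf 1\{I_t=i,\ r_t\le r\}$ lies in $[0,k]$, has mean $G_i(r)$ and has variance at most $k$. Bernstein's inequality gives
$$\mathbb P\bigl[|\hat G_i(r)-G_i(r)|\ge\eta/4\bigr]\le2e^{-T\eta^2/(48k)}\le\delta/k^2.$$
So with probability at least $1-\delta$, all $k^2$ errors are smaller than $\eta/4$.

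On this event, consider any step of the output rule, and let $i^*$ have the largest utility in $A$. By Lemma 8, its score (2) is below $\eta/2$. Every item with utility at most $u_{i^*}-\varepsilon$ has score above $\eta/2$. The selected item therefore has utility greater than $u_{i^*}-\varepsilon$, and the output is $\varepsilon$-accurate. ∎

Theorem 2 follows from Theorem 1 and Lemmas 7 and 10.

### C.4 Lower Bound per Name

**Proof of Theorem 3.** Let $\mathbb P_0$ correspond to $u=0$. Choose an item $i$ that the learner ranks first with $\mathbb P_0$-probability $y\le1/k$. Let $\mathbb P_1$ correspond to raising $u_i$ to $\varepsilon$. Under $\mathbb P_1$, the learner ranks $i$ first with probability $x\ge1-\delta$.

Under both laws, the other items are uniformly arranged given $R_i$. For a query $S$, the divergence between the answers therefore equals that of the variable $Z$ which records $R_i$ if $R_i\in S$ and a blank otherwise.

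By smoothness, the likelihood ratio of the two models lies in $[e^{-\Lambda\varepsilon},e^{\Lambda\varepsilon}]$. Thus $|\mathbb P_1[R_i=r]-1/k|\le2\Lambda\varepsilon/k$. The probability of a blank, which is $1-|S|/k$ under $\mathbb P_0$, changes by at most $2\Lambda\varepsilon\min\{|S|,k-|S|\}/k$. It follows that
$$\sum_z\frac{(\mathbb P_1[Z=z]-\mathbb P_0[Z=z])^2}{\mathbb P_0[Z=z]}\le\frac{8\Lambda^2\varepsilon^2|S|}k.$$
Replacing the denominator by $\mathbb P_1[Z=z]$ costs at most a factor $e$. So both Kullback–Leibler divergences are at most $22\Lambda^2\varepsilon^2|S|/k$.

Let $W=\sum_{t\le T}|S_t|$. Applying Lemma 13 in both directions gives
$$\frac{22\Lambda^2\varepsilon^2}k\bigl(\mathbb E_0[W]+\mathbb E_1[W]\bigr)\ge(x-y)\log\frac{x(1-y)}{y(1-x)}\ge\frac14\log\frac{3k}{8\delta}\ge\frac18\log\frac k\delta.\qquad∎$$

### C.5 Exchanging Two Items

Consider a utility vector with $u_1=u_2+\varepsilon$, and write $p_{ir}=\mathbb P[R_i=r]$. Call the vector *regular* if $e^{-2}p_{2r}\le p_{1r}\le e^2p_{2r}$ for all $r$. In that case put $K_r=(p_{1r}-p_{2r})\log(p_{1r}/p_{2r})$, with $K_r=0$ if both probabilities vanish. Then
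$$K_r\le\min\left\{\frac{e^2(p_{1r}-p_{2r})^2}{p_{2r}},\ 2|p_{1r}-p_{2r}|\right\}.\tag{3}$$

**Lemma 11.** *Let $\delta\le1/4$, and consider an $(\varepsilon,\delta)$-PAC learner for $k$ items.*

*(a) If $u\in\mathbb R^k$ is regular, then $\mathbb E_u[T]\ge\log(1/\delta)/(4\max_rK_r)$.*

*(b) Consider a regular vector on $k_0\le k/2+1$ items, called the core. Suppose it stays regular when any items are added with utilities in some fixed set that is unbounded above and below. If the learner is passive, then*
$$\sup_u\mathbb E_u[T]\ge\frac{k\log(1/\delta)}{8\sum_rK_r},$$
*where $K_r$ is computed for the core alone.*

*Proof.* Exchanging $u_1$ and $u_2$ exchanges the probabilities of the answers $1$ and $2$ and preserves all others. The divergence for query $r$ is therefore $K_r$. The two instances require opposite orders of the pair, and $\mathrm{kl}(1-\delta,\delta)\ge\frac14\log(1/\delta)$. Lemma 13 gives (a). For a passive learner, it gives the same bound with $\sum_r\pi(r)K_r$ in place of the maximum.

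For (b), add $b$ items with utilities tending to $+\infty$ and $k-k_0-b$ items with utilities tending to $-\infty$. The position laws of the pair converge to those in the core, shifted by $b$. The function $(x-y)\log(x/y)$ is continuous on the closed cone $e^{-2}y\le x\le e^2y$. Hence the divergence per round converges to $\sum_r\pi(r+b)K_r$. There are $k-k_0+1\ge k/2$ choices of $b$, and the limits sum to at most $\sum_rK_r$. One of them is at most $\frac2k\sum_rK_r$. ∎

### C.6 Lower Bound for Each Unimodal Law

**Proof of Theorem 4.** Write $\kappa=\kappa_\nu(k)$. From $|f'|\le\Lambda f$ we obtain $f\le\Lambda\min\{F,\bar F\}$ and $1=-\int xf'(x)\,dx\le\Lambda$. In particular $\varepsilon\le1$. Exchanging $u_1$ and $u_2$ changes the joint density by a factor of at most $e^{2\Lambda\varepsilon}\le e^2$, so regularity always holds. By Lemma 11(b), it suffices to find a core with
$$\sum_rK_r\le C\Lambda^2\varepsilon^2/\kappa.\tag{4}$$
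If $\kappa\le64$, the pair alone suffices, since $\sum_rK_r\le2\Lambda\varepsilon(e^{2\Lambda\varepsilon}-1)$. Assume $\kappa>64$. Then $k\ge4\kappa$ by (1).

*Step 1: the core.* By minimality of $\kappa$, there is $x_0$ with $(F\bar F)(x_0)\ge\kappa g/2$, where $g=f(x_0)+1/k$. Reflecting the model reverses the positions and preserves $\sum_rK_r$, so we may assume that $f$ is non-increasing on $[x_0,\infty)$.

Let $m=\lfloor1/(4g)\rfloor$. Since $g\le1/(2\kappa)$, we have $1/(8g)\le m\le k/4$. Thus $m(F\bar F)(x_0)\ge\kappa/16$, and $mf\le1/4$ on $[x_0,\infty)$.

Give $m$ background items the utility $-x_0-\kappa/16$. Each exceeds $y$ with probability $q(y)=\bar F(y+x_0+\kappa/16)$. Using $|(F\bar F)'|\le f$, we obtain
$$m|q'(y)|\le\frac14,\qquad mq(y)(1-q(y))\ge\frac\kappa{32}\qquad\text{for }|y|\le\frac\kappa{16}.\tag{5}$$

Give the pair the utilities $\theta$ and $-\theta$, with $|\theta|\le\varepsilon/2$. The core is the instance $\theta=\varepsilon/2$, and it has $m+2\le k/2+1$ items. Let $P_\theta(r)$ be the probability that exactly $r$ items lie above item 1. Then $p_{1,r+1}=P_{\varepsilon/2}(r)$ and $p_{2,r+1}=P_{-\varepsilon/2}(r)$. Moreover,
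$$P_\theta(r)=\int f(y-\theta)\,W_r\bigl(q(y),a(y)\bigr)\,dy,\qquad a(y)=\bar F(y+\theta),$$
where $W_r(q,a)$ is the mass function of the independent sum $\mathrm{Bin}(m,q)+\mathrm{Bin}(1,a)$.

*Step 2: the derivative.* Let $\chi(y)$ equal $1$ for $|y|\le\kappa/32$, equal $0$ for $|y|\ge\kappa/16$, and be linear in between. Differentiate in $\theta$, write $f'=\chi f'+(1-\chi)f'$, and integrate the first part by parts. This gives
$$\partial_\theta P_\theta(r)=\mathbb E\bigl[\zeta W_r+\chi q'\,\partial_qW_r+(1+\chi)a'\,\partial_aW_r\bigr].$$
Here all functions are evaluated at $Y=\theta+N_1$, and $\zeta(y)=\chi'(y)-(1-\chi(y))(f'/f)(y-\theta)$. By Cauchy–Schwarz, the Fisher information $\mathcal J(\theta)=\sum_r(\partial_\theta P_\theta(r))^2/P_\theta(r)$ satisfies
$$\mathcal J(\theta)\le3\,\mathbb E\left[\zeta^2+\chi^2q'^2\sum_r\frac{(\partial_qW_r)^2}{W_r}+4a'^2\sum_r\frac{(\partial_aW_r)^2}{W_r}\right].$$

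*Step 3: the three terms.* First, $|\zeta|\le2\Lambda\mathbf 1\{|Y|\ge\kappa/32\}$, and Chebyshev's inequality gives $\mathbb P[|Y|\ge\kappa/32]\le(64/\kappa)^2$.

Second, adding an independent variable does not increase Fisher information, so $\sum_r(\partial_qW_r)^2/W_r\le m/(q(1-q))$. By (5), the second term is at most $2/\kappa$.

Third, let $b_r$ be the $\mathrm{Bin}(m,q)$ mass function. Then $W_r=ab_{r-1}+(1-a)b_r$, so
$$a(1-a)\sum_r\frac{(\partial_aW_r)^2}{W_r}\le\sum_r\frac{(b_{r-1}-b_r)^2}{b_{r-1}+b_r}\le\min\left\{2,\frac1{mq(1-q)}\right\}.$$
For the last bound, the $\mathrm{Bin}(m+1,q)$ mass function is at most $b_{r-1}+b_r$, has $q$-derivative $(m+1)(b_{r-1}-b_r)$, and has Fisher information $(m+1)/(q(1-q))$. Since $a'^2\le\Lambda^2a(1-a)$, the third term is at most
$$4\Lambda^2\bigl(32/\kappa+2\cdot\mathbf 1\{|Y|>\kappa/16\}\bigr).$$
Altogether, $\mathcal J(\theta)\le C\Lambda^2/\kappa$.

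*Step 4: integration.* For $|\theta|,|\theta'|\le\varepsilon/2$, smoothness gives $P_\theta(r)\le e^2P_{\theta'}(r)$. With all integrals over $[-\varepsilon/2,\varepsilon/2]$,
$$K_{r+1}\le\int|\partial_\theta P_\theta(r)|\,d\theta\int\frac{|\partial_\theta P_\theta(r)|}{P_\theta(r)}\,d\theta\le e\,\varepsilon\int\frac{(\partial_\theta P_\theta(r))^2}{P_\theta(r)}\,d\theta.$$
Summing over $r$ proves (4). ∎

## Appendix D. Technical Results and Proofs for Section 5

### D.1 Sample Complexity Upper Bound

**Proof of Theorem 5.** Let $t=u_i-u_j\ge\tau$. The interval $[-2,2]$ has $\nu$-mass at least $3/4$. Split it into at most $5/\tau$ intervals of length at most $\tau$. By Cauchy–Schwarz, $N_i$ and $N_j$ fall in the same piece with probability at least $(3/4)^2\tau/5$. Hence
$$\mathbb P[U_i>U_j]-\mathbb P[U_j>U_i]=\mathbb P[|N_i-N_j|<t]\ge\tau/9.\tag{6}$$
Every other item is at least as likely to exceed $j$ as to exceed $i$. So $\sum_r(G_i(r)-G_j(r))=\mathbb E[R_j-R_i]\ge\tau/9$, which gives $D_{ij}\ge\tau/(9k)$.

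Next, one of the pieces has mass $\alpha\ge3\tau/20$. Let $B$ be its left half by mass, and apply Lemma 9 to $J=u_i+B$. On $J$ we have $\psi\ge\alpha/2$. Also $\alpha/2\le n\le k$ and $v_0\le k/4$. Therefore
$$D_{ij}\ge\frac34\cdot\frac\alpha2\cdot\frac n{n+6\sqrt k}\ge\frac{3\alpha^2}{112\sqrt k}\ge\frac{\tau^2}{2000\sqrt k}.$$
Lemma 10 completes the proof. ∎

### D.2 Sums over a Logistic Lattice

Let $Q(z)=1/(1+e^z)$. For $h\in(0,1]$, put $w(z)=Q(z)-Q(z+h)$. We will use that, for real $x$ and $|y|\le1$,
$$|Q(x+\mathrm iy)|\le\frac{Q(x)}{\cos(y/2)},\qquad|1-Q(x+\mathrm iy)|\le\frac{1-Q(x)}{\cos(y/2)}.\tag{7}$$
Both follow from $|1+e^{x+\mathrm iy}|\ge(1+e^x)\cos(y/2)$. Direct computation also gives $\operatorname{Re}Q\in[0,1]$ and $|\operatorname{Im}Q|\le|y|/2$ at these points.

**Lemma 12.** *Let $n\ge1$ and $2h\log k\le a\le1$. Let $\Phi$ be a polynomial that is non-negative on $[0,1]$, with $|\Phi(Q(z))|\le4$ and $|\Phi'(Q(z))|\le4n$ whenever $|\operatorname{Im}z|<a$. Define*
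$$\Sigma_1=\sum_{s\in\mathbb Z}w(hs)\,\Phi(Q(hs)),\qquad\Sigma_2=\frac1n\sum_{s\in\mathbb Z}w(hs)^2\,\Phi'(Q(hs)).$$
*Then*
$$\Sigma_1\ge\frac12\int_0^1\Phi-11k^{-12},\qquad|\Sigma_2|\le\frac{8h}n\int_0^1\Phi+4hk^{-12}.$$

*Proof.* Let $\gamma=e^h-1\le2h$, so that $w(z)=\gamma Q(z+h)(1-Q(z))$. By (7), $|w(x+\mathrm iy)|\le1.3\,w(x)$ in the strip. On the real line, $\int w=h$ and $w\le h/4$. Also $e^{2\pi a/h}-1\ge k^{12}$. By Lemma 14, replacing $\sum_s$ by $h^{-1}\int dx$ changes $\Sigma_1$ by at most $11k^{-12}$ and $\Sigma_2$ by at most $4hk^{-12}$.

Substitute $q=Q(x)$, so that $dq=-q(1-q)\,dx$ and $w=\gamma q(1-q)/(1+\gamma(1-q))$. The first integral becomes
$$\frac\gamma h\int_0^1\frac{\Phi(q)}{1+\gamma(1-q)}\,dq\ge\frac{1-e^{-h}}h\int_0^1\Phi\ge\frac12\int_0^1\Phi.$$
The second becomes $\frac{\gamma^2}{nh}\int_0^1\omega\Phi'$, where $\omega(q)=q(1-q)/(1+\gamma(1-q))^2$. The function $\omega$ vanishes at $0$ and $1$, and $|\omega'|\le1+\gamma/2\le2$. Integration by parts gives the claim. ∎

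### D.3 Information-theoretic Lower Bound

Let $S=\lfloor Z/h\rfloor$, where $Z$ is standard logistic. Then $\mathbb P[S\ge s]=Q(hs)$ and $\mathbb P[S=s]=w(hs)$. The standard deviation of $S$ is at most $1.82/h+1/2$. Let $\xi$ be independent and uniform on $[0,1]$. Write $\beta_{n,r}(q)$ for the $\mathrm{Bin}(n,q)$ mass function, and recall that
$$\beta'_{n,r}=n(\beta_{n-1,r-1}-\beta_{n-1,r}).\tag{8}$$
Centering the noise does not change any ranking, so we omit it below.

**Proof of Theorem 6(a).** Take $h=10\varepsilon$ and $N=3\varepsilon S+\varepsilon\xi$. This law has a density, and its standard deviation is at most $0.55+2\varepsilon<1$. Set $u_2=0$, $u_1=\varepsilon$ and $u_\ell=2\varepsilon$ for $\ell\ge3$.

Call $S_\ell$ the *site* of item $\ell$. Items are sorted by site. Within a site, the items $\ell\ge3$ come first, then item 1, then item 2.

Put $n=k-1$. If item 2 is at site $s$, the number of items above it is $\mathrm{Bin}(n,Q(hs))$. If item 1 is at site $s$, the only difference is that its partner lies above it with probability $Q(hs+h)$. The probabilities $Q(hs)$ and $Q(hs+h)$ are within a factor $e^h$ of each other, as are their complements. So the instance is regular. By (8), with $\Phi=\beta_{n,r}$,
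$$p_{2,r+1}=\Sigma_1,\qquad p_{2,r+1}-p_{1,r+1}=\Sigma_2.\tag{9}$$

We apply Lemma 12 with $a=k^{-1/2}$. The assumption on $\varepsilon$ gives $2hL\le a$. The bounds on $\Phi$ and $\Phi'$ follow from (7), (8) and $\cos(a/2)^{-k}\le8/7$. Since $\int_0^1\Phi=1/k$,
$$p_{2,r+1}\ge\frac1{3k},\qquad|p_{2,r+1}-p_{1,r+1}|\le\frac{17h}{k^2}.$$
By (3), $K_r\le C\varepsilon^2/k^3$ at every position. Lemma 11(a) completes the proof. ∎

**Proof of Theorem 6(b).** We use a smaller group of items as in part (a), and blur its positions further with two auxiliary groups. The range of $\varepsilon$ is empty unless $\sqrt k>10L$. Set
$$h=100\varepsilon L,\quad a=2hL,\quad b=\lceil24L/h\rceil,\quad m=\lfloor k/8\rfloor,\quad n=\lfloor\sqrt m/a\rfloor.$$
The assumptions give $a\le1$ and $h\ge5/\sqrt k$, and hence $1\le n\le k/8$.

*Step 1: the core.* Let $N=3\varepsilon(S+2bA)+\varepsilon\xi$, where $A$ is an independent fair bit. Its standard deviation is at most $0.8+5\varepsilon<1$. The core consists of:

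- a *main group* with $u_2=0$, $u_1=\varepsilon$ and $n-1$ items of utility $2\varepsilon$;
- $m$ auxiliary items of utility $2\varepsilon+3\varepsilon b$, and $m$ of utility $2\varepsilon-3\varepsilon b$.

It has at most $k/2+1$ items. The site $S+2bA$ is a mixture of two shifts of $S$, so the comparison in part (a) again proves regularity. This remains true after adding any items with utilities in $2\varepsilon+3\varepsilon\mathbb Z$.

*Step 2: position laws.* Give a main item the *level* $2bA_\ell$, and an auxiliary item the level $2bA_\ell\pm b$ according to its utility. Except with probability $6k^{-11}$, every item has $|S_\ell|<b/2$. Items are then sorted first by level and next as in part (a). We compute with this lexicographic order, at the cost of an error $O(k^{-11})$ in each position probability.

Condition on item 2 having bit $A$ and $S_2=s$. The number of auxiliary items above it has the law $\mu_A$ of $m(1-A)+\mathrm{Bin}(m,1/2)$. Each other main item is above it with probability $(1-A+Q(hs))/2$. For item 1, the partner's probability is smaller by $w(hs)/2$. Thus (9) holds up to $O(k^{-11})$, with
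$$\Phi(q)=\frac12\sum_{A\in\{0,1\}}\sum_{j=0}^n\beta_{n,j}\Bigl(\frac{1-A+q}2\Bigr)\mu_A(r-j).$$

*Step 3: the complex bound.* Let $q$ be complex with $\operatorname{Re}q\in[0,1]$ and $|\operatorname{Im}q|\le a/4$. Fourier inversion gives
$$\Bigl|\sum_j\beta_{n,j}(q)\mu_A(r-j)\Bigr|\le\max_{|\theta|\le\pi}|1-q+qe^{\mathrm i\theta}|^n\,|\cos(\theta/2)|^m\le\max_\theta e^{na|\theta|/4-m\theta^2/8}\le e^{1/8},$$
because $na\le\sqrt m$. The same bound holds with $n-1$ in place of $n$. By (8), $\Phi$ satisfies the hypotheses of Lemma 12.

*Step 4: conclusion.* Combining the two inequalities of Lemma 12 gives
$$|p_{1r}-p_{2r}|\le\frac{16h}n\,p_{2r}+Ck^{-11}.$$
Use the first bound in (3) when the first summand is the larger, and the second bound otherwise. Since $n\ge c\sqrt k/(hL)$ and $h\ge5/\sqrt k$,
$$\sum_rK_r\le C\frac{h^2}{n^2}+Ck^{-10}\le C\frac{h^4L^2}k\le C\frac{\varepsilon^4L^6}k.$$
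Lemma 11(b) completes the proof. ∎

## Appendix E. Auxiliary Results

**Lemma 13 (Kaufmann et al., 2016, Lemma 1).** *Consider two models with finitely many queries. Suppose query $a$ returns an independent sample from $P_a$ in the first model and from $P'_a$ in the second, and that these laws are mutually absolutely continuous. Let $T$ be an almost surely finite stopping time, and let $T_a$ count the uses of $a$ up to time $T$. For every event $E$ determined by time $T$,*
$$\sum_a\mathbb E[T_a]\,\mathrm{KL}(P_a\,\|\,P'_a)\ge\mathrm{kl}(\mathbb P[E],\mathbb P'[E]),$$
*where $\mathrm{kl}$ is the binary relative entropy.*

**Lemma 14 (Trefethen and Weideman, 2014, Theorem 5.1).** *Let $g$ be analytic in the strip $|\operatorname{Im}z|<a$ and tend to zero uniformly as $|z|\to\infty$ in the strip. Suppose $\int_{\mathbb R}|g(x+\mathrm iy)|\,dx\le M$ for all $|y|<a$. Then, for every $h>0$,*
$$\Bigl|h\sum_{s\in\mathbb Z}g(hs)-\int_{\mathbb R}g\Bigr|\le\frac{2M}{e^{2\pi a/h}-1}.$$
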